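# Basis Pursuit with a Fixed Random Matrix Is Universal for Linear Programming

Claude

*Autonomous unpublished manuscript*

Let $A$ be an $m\times 2m$ matrix with i.i.d. standardized subgaussian entries, such as Gaussians or random signs. We prove that, with high probability, this one matrix serves for all box-constrained linear programs of a given format with up to a constant times $m^{1/3}$ bits: feasibility and optimal value can be read off from a single Basis Pursuit problem whose right-hand side is an affine function of the bits. The affine map depends on $A$; we prove its existence but do not construct it efficiently. Consequently, Basis Pursuit is P-hard under nonuniform NC reductions for almost every sequence of sign matrices. The reason is geometric. Every polytope of sufficiently small description length occurs, to high precision, as a face of the dual feasible region. The reduction and the face theorem also hold for random perturbations of arbitrary matrices of moderate norm.

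## 1 Introduction

A compressed sensing system fixes a matrix $A\in\mathbb R^{m\times n}$ once, and then decodes each measurement vector $b$ by Basis Pursuit,

$$\|b\|_A:=\min\ \|x\|_1\quad\text{s.t.}\quad Ax=b. \tag{P$_1$}$$

Tillmann [1] showed that every feasible and bounded rational linear program (LP) can be rewritten in this form, and discussed whether specialized $\ell_1$-solvers could thereby help with general LPs. His reduction writes the constraints of the LP into $A$. In compressed sensing, however, $A$ is typically random and only $b$ varies. It is therefore conceivable that the problems which are actually solved there form a much simpler class.

We show that, for worst-case $b$, they do not. For a typical subgaussian matrix of bounded aspect ratio $n/m\ge2$, an entire LP with up to order $m^{1/3}$ bits, constraint matrix included, can be encoded in $b$ (Theorem 2.2). Since linear programming lies in P, a mere polynomial-time encoding would say nothing. Ours is an *affine* function of the input bits, with coefficients that depend on $A$. Unless $\mathrm P\subseteq\mathrm{NC/poly}$, it follows that a typical sign or Gaussian matrix has no exact $\ell_1$-decoder of polynomial size and polylogarithmic depth, however much effort is spent on preprocessing the matrix (Corollary 2.3).

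Both results come from a theorem on the polytope

$$Q(A):=\{\,y\in\mathbb R^m:\|A^\top y\|_\infty\le1\,\}.$$

In the same setting, with high probability, *every* $r$-dimensional polytope with $t$ facets is affinely equivalent to a face of $Q(A)$ up to relative error $2^{-L}$, provided that $r,L\ge\log_2 n$ and $rtL$ is at most a small constant times $m$ (Theorem 2.4). This order of magnitude cannot be improved for any matrix when $t\geq 4r$ and $L$ exceeds a constant times $\log t$ (Proposition 2.9).

### 1.1 Related Work

The reductions in [1] and its precursor [2] produce a matrix that depends on the LP. Several fixed, highly structured families of polytopes are known to be universal, among them traveling salesman polytopes [3] and three-way transportation polytopes [4]. Kalai, Raz and Regev [5] constructed fixed polytopes over which optimization stays hard after preprocessing. All of these arguments use gadgets that the matrix is built to contain. The recent strongly polynomial LP algorithms (see [6] and the work of OpenAI cited there) concern sequential complexity and do not settle the question studied here.

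For random matrices, the literature emphasizes benign behavior, such as sparse recovery [7], neighborliness [8], and polynomial smoothed complexity when the objective is fixed before the noise [9]. Universality results for specially constructed neighborly polytopes appear in [10, 11]. Huang and Tikhomirov [12] bound the cotype of $\|\cdot\|_A$ for Gaussian $A$. This restricts the projections of $Q(A)$, in contrast to what we find for its faces. We know of no earlier universality or P-hardness theorem for (P$_1$) with a fixed i.i.d. matrix.

Our proof borrows three ideas. The treatment of compressible vectors and of arithmetic structure (Lemmas 1.2, 2.5 and 2.7) adapts the method of Rudelson and Vershynin [13]. Leaving out one constraint to bound its slack (Lemma 2.8) is common in smoothed analysis, cf. [14]. Lemma 1.3 is a finite, quantitative counterpart of Berman's observation [15] that Fourier decay makes an occupation density analytic, so that its support has no holes.

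### 1.2 Notation & Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathbb B$ for the Euclidean unit ball, $a_j$ for the columns of $A$, and $A_J$ for the submatrix with columns in $J\subseteq[n]:=\{1,\dots,n\}$. LP duality gives the following.

**Lemma 1.1** *If $A$ has rank $m$, then $\|b\|_A=\max\{b^\top y:y\in Q(A)\}$.*

Fix a subgaussian distribution with mean $0$ and variance $1$, called the *entry law*, and let $g$ be a vector of independent samples from it. Constants $C,C_0,C_1,c_0,c_1$ are positive and depend only on this law; $C$ may change from line to line.

We use two standard tail bounds [16, Theorems 4.4.5 and 6.2.1]. An $m\times m$ matrix of independent samples has norm at most $C(\sqrt m+x)$, except with probability $2e^{-x^2}$. For a positive semidefinite matrix $\Sigma$, the Hanson–Wright inequality gives

$$\Pr\big(g^\top\Sigma g>C(\operatorname{tr}\Sigma+x\|\Sigma\|)\big)\le2e^{-x}.\tag{1}$$

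For $\varepsilon\le1$, every subset of the unit sphere in $\mathbb R^d$ contains an $\varepsilon$-net of itself with at most $(3/\varepsilon)^d$ points.

A vector is *$\ell$-sparse* if it has at most $\ell$ nonzero entries. We call $z$ *$(\ell,\gamma)$-incompressible* if $\|z-x\|\ge\gamma\|z\|$ for all $\ell$-sparse $x$. Put $\psi(z):=|\mathbb E\,e^{\mathrm ig^\top z}|$. A subspace $V\subseteq\mathbb R^m$ is *$(\alpha,s,T)$-diffuse* if

$$\psi(z)\le\exp\big(-\min\{\alpha\|z\|^2,s\}\big)\qquad\text{for all }z\in V\text{ with }\|z\|\le T.$$

**Lemma 1.2** *There is $c_0\le 1/2$ with the following properties.*

(a) *$\Pr(|g^\top v-x|\ge1/2)\ge c_0$ for all unit vectors $v$ and all $x\in\mathbb R$.*

(b) *$\psi(z)\le\exp\big(-c_0\min_{1\le\mu\le1/c_0}\operatorname{dist}(\mu z,2\pi\mathbb Z^m)^2\big)$.*

(c) *A subspace consisting of $(\ell,\gamma)$-incompressible vectors is $(c_0\gamma^2,\infty,c_0\sqrt\ell)$-diffuse.*

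(d) *Let $d\in\{1,2\}$, and let $v_1,\dots,v_d$ be unit vectors in an $(\alpha,s,T)$-diffuse subspace with $\|\sum_i\xi_iv_i\|\ge\gamma\|\xi\|$ for all $\xi$. Then $(g^\top v_i)_{i\le d}$ lies in any given ball of radius $\rho\ge2/T$ with probability at most $C(\rho/(\gamma\sqrt\alpha))^d+Ce^{-s}$.*

*Proof.* The variable $g^\top v-x$ has second moment $1+x^2$ and fourth moment at most $C(1+x^2)^2$, so (a) follows from the Paley–Zygmund inequality.

Let $\bar g$ be the difference of two independent samples. Then

$$|\mathbb E\,e^{\mathrm ig_1x}|^2=\mathbb E\cos(\bar gx)\le\exp\big(-\tfrac2{\pi^2}\,\mathbb E\operatorname{dist}(\bar gx,2\pi\mathbb Z)^2\big).$$

Multiply over the coordinates of $z$ and restrict the expectation to the event $1\le|\bar g|\le C$, which has positive probability because $\mathbb E\bar g^2=2$. This gives (b).

If $\|\mu z\|\le\sqrt\ell$, then a nearest point to $\mu z$ in $2\pi\mathbb Z^m$ is $\ell$-sparse, so (b) implies (c). Finally, Esseen's inequality [17] bounds the probability in (d) by $C\rho^d\int_{\|\xi\|\le1/\rho}\psi(\sum_i\xi_iv_i)\,d\xi$, and the diffuseness bound applies on this whole domain. □

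The next lemma lets us hit all targets at once, at a cost that is only logarithmic in the precision.

**Lemma 1.3** *Let $X_1,\dots,X_\nu$ be random vectors in $\mathbb R^D$, not necessarily independent. Let $\Gamma\ge D$, $0<\varepsilon\le1$ and $s\ge1$ satisfy $\nu\ge e^{2s}$ and $s\ge10\,\Gamma\ln(33s/\varepsilon^2)$. Suppose that*

$$\big|\mathbb E\,e^{\mathrm i\xi^\top(X_i-X_j)}\big|\le\exp\big(-\min\{8\|\xi\|^2,2s\}\big)\qquad\text{for }i\ne j,\ \|\xi\|\le5s/\varepsilon.$$

*Then, with probability at least $1-4e^{-\Gamma}$, every $w\in\mathbb R^D$ with $\frac1\nu\sum_i\|X_i-w\|^2\le\Gamma$ is within distance $\varepsilon$ of some $X_i$.*

*Proof.* Put $f(\xi):=\frac1\nu\sum_ie^{\mathrm i\xi^\top X_i}$, $\theta:=\varepsilon^2/(12s)$ and $Z:=\{\xi:4\|\xi\|^2\le s\}$. Expanding $\mathbb E|f|^2$ shows that $\mathbb E|f(\xi)|\le2\exp(-\min\{4\|\xi\|^2,s\})$ for $\|\xi\|\le5s/\varepsilon$. For larger $\xi$, we have $|f|\le1$ and $e^{-\theta\|\xi\|^2/2}\le e^{-s}$. By Markov's inequality, with probability at least $1-4e^{-\Gamma}$,

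$$\pi^{-D/2}\!\int_Z|f|\,e^{3\|\xi\|^2}d\xi\le e^\Gamma,\qquad \pi^{-D/2}\!\int_{\mathbb R^D\setminus Z}|f|\,e^{-\theta\|\xi\|^2}d\xi\le\omega:=e^{\Gamma-s}\Big(\frac2\theta\Big)^{D/2}.\tag{2}$$

The hypotheses give $s\ge10\,\Gamma\ln(e/\theta)$, and hence $2\omega\le e^{-s/2}$.

Assume (2), and suppose that $w$ violates the conclusion. For complex $\zeta$ with $\operatorname{Re}\zeta>0$, define

$$u(\zeta):=\frac{\zeta^{-D/2}}\nu\sum_ie^{-\|X_i-w\|^2/(4\zeta)}=\pi^{-D/2}\int_{\mathbb R^D}f(\xi)\,e^{-\mathrm i\xi^\top w-\zeta\|\xi\|^2}d\xi.$$

Let $v(\zeta)$ be the last expression with the integral restricted to $Z$. Then $v$ is entire. By (2), $|v|\le e^\Gamma$ for $\operatorname{Re}\zeta\ge-3$, and $|u-v|\le\omega$ for $\operatorname{Re}\zeta\ge\theta$.

On the circle $|\zeta-2\theta|=\theta$, we have $\operatorname{Re}(1/\zeta)\ge1/(3\theta)$. Since all $\|X_i-w\|$ exceed $\varepsilon$, this gives $|u|\le\theta^{-D/2}e^{-s}\le\omega$, and so $|v|\le e^{-s/2}$ on that circle. Hadamard's three-circle theorem with center $2\theta$ and radii $\theta,1,e$ yields

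$$|v(1+2\theta)|\le\exp\Big(\Gamma-\frac{s}{2\ln(e/\theta)}\Big)\le e^{-4\Gamma}.$$

Thus $u(1+2\theta)\le2e^{-4\Gamma}$. But Jensen's inequality gives $u(1+2\theta)\ge2^{-D/2}e^{-\Gamma/4}\ge e^{-\Gamma}$, a contradiction. □

## 2 The Reduction

An instance of *format* $(p,q,\beta)$, with $p,q,\beta\ge1$, is a linear program

$$\max\ c^\top x\quad\text{s.t.}\quad Bx\le h,\ \ x\in[0,1]^q, \tag{LP}$$

where $B\in\mathbb Z^{p\times q}$, $h\in\mathbb Z^p$ and $c\in\mathbb Z^q$ have entries in $[-2^\beta,2^\beta)$, each written with $\beta+1$ bits in two's complement. The constraints occupy $N:=p(q+1)(\beta+1)$ bits. Adding variable bounds and rescaling, as in [1], brings any feasible and bounded rational LP into this form with polynomial growth in length.

**Assumption 2.1** *We have $A=\bar A+G\in\mathbb R^{m\times n}$, where $\bar A$ is deterministic and the entries of $G$ are independent samples from the entry law. For some $\kappa\ge2$, any $m$ columns of $\bar A$ form a matrix of norm at most $\kappa\sqrt m$, and $2m\le n\le\kappa m$. If the entry law is Gaussian, $2m\le n\le2^\kappa m$ suffices.*

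The basic case is $\bar A=0$ with $\kappa$ constant, but $\kappa$ may grow like a small power of $m$. This allows noise that is polynomially small relative to $\bar A$, as well as Gaussian matrices with superpolynomially many columns.

**Theorem 2.2** *Under Assumption 2.1, fix a format and an integer $L$ with $\log_2n\le N\le L$ and $N^2L\le m/\kappa^{C_1}$. With probability at least $1-2^{-N}$, there exist a number $\mathcal M$ and an affine map from the bits of $(B,h,c)$ to vectors $b\in\mathbb R^m$ such that the following holds for every instance of this format.*

1. *If* (LP) *is feasible, then $\big|\,\|b\|_A-\mathcal M-\mathrm{opt}_{LP}\big|\le2^{-L}$.*
2. *If* (LP) *is infeasible, then $\|b\|_A-\mathcal M\le-2^N$.*

The two cases can be told apart because $|\mathrm{opt}_{LP}|\le q2^\beta\le2^{N-2}$.

**Corollary 2.3** *For each $m$, let $A^{(m)}$ be an $m\times2m$ matrix of independent uniform signs, or of independent standard Gaussians rounded to $m^2$ binary places. For almost every such sequence, deciding whether $\|b\|_{A^{(m)}}\ge\mu$, given $b\in\mathbb Q^m$ and $\mu\in\mathbb Q$, is P-hard under nonuniform NC reductions.*

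We derive both statements from the next theorem. Call a polytope $P\subset\mathbb R^r$ *rounded* if $\mathbb B\subseteq P\subseteq r\mathbb B$. By John's theorem, every $r$-dimensional polytope has a rounded affine image.

**Theorem 2.4** *Under Assumption 2.1, let $r,t,L$ be positive integers with*

$$L\ge\log_2n\qquad\text{and}\qquad t\,(r+\log_2n)\,L\le m/\kappa^{C_0}.\tag{3}$$

*With probability at least $1-2^{-L}-n^{-t}$, the following holds for all rounded polytopes $P=\{z\in\mathbb R^r:u_i^\top z\le1,\ i\in[t]\}$ simultaneously. There are vectors $u_i'$ with $\|u_i'-u_i\|\le2^{-L}/(2r)$ and a matrix $\Phi\in\mathbb R^{m\times(r+1)}$ with all singular values at least $2^{-6L}$, such that $z\mapsto\Phi\binom z1$ maps*

$$P':=\{z\in\mathbb R^r:u_i'^\top z\le1,\ i\in[t]\}$$

*onto a face of $Q(A)$.*

Since $\max_iu_i^\top z\ge\|z\|/r$, the bound on $\|u_i'-u_i\|$ implies

$$(1-2^{-L})P\subseteq P'\subseteq(1+2^{-L})P.\tag{4}$$

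To prove the theorem, we first find exponentially many $r$-dimensional faces, each containing a ball that is not too small, whose linear spans are far apart. Any $t$ further columns induce $t$ inequalities on each of these faces. Lemma 1.3 then shows that the induced systems come close to every prescribed system.

### 2.1 A Large Family of Faces

We assume (3) in this subsection and in the proof of Theorem 2.4. We write $x\lesssim y$, or $y\gtrsim x$, for $x\le\kappa^Cy$. None of these exponents depends on $C_0$, which is chosen last. By (3), we may therefore use that a quantity $\lesssim1$ is at most $\sqrt m\le2^{L/2}$, and that a quantity $\gtrsim m$ exceeds any quantity $\lesssim t(r+\log_2n)L$.

Let $A'$ be $A$ without its first $r$ rows, and let $Y:=\{y\in\mathbb R^m:y_1=\dots=y_r=0\}$.

**Lemma 2.5** *There are $1\le K\lesssim1$, $\delta\gtrsim1$ and an integer $k\gtrsim m$, $k\le m$, such that the following holds with probability at least $1-2^{-L-2}$.*

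(a) *$\|A_J\|\le K\sqrt m$ whenever $|J|\le m$. In particular, $\|A\|\le K\sqrt{2n}$.*

(b) *For every $k$-sparse $\sigma\in\{0,\pm1\}^n$, the columns of $A'$ in $\operatorname{supp}\sigma$ are linearly independent, and*

$$F_\sigma:=\{y\in Q(A)\cap Y:a_j^\top y=\sigma_j\text{ for }j\in\operatorname{supp}\sigma\}\ne\emptyset.$$

(c) *For every $v\in\mathbb R^m$, at least $\delta n$ indices $j$ satisfy $|a_j^\top v|\ge\delta\|v\|$.*

*Proof.* Part (a), with $K=C\kappa$, follows from the norm bound in Section 1.2 and $\binom nm\le e^{2\kappa m}$. We use it below when passing from nets to all vectors.

(b) For a fixed unit vector $x$, Lemma 1.2(a) and Chernoff's bound give $\|A'x\|\ge2c_1\sqrt m$, except with probability $e^{-c_1m}$. Take a $(c_1/K)$-net of the unit vectors on each support of size $\ell_1$. Since $\ln(n/m)\le\kappa$, these nets have at most $e^{c_1m/2}$ points in total for a suitable $\ell_1\gtrsim m$ with $\ell_1\le m$. Hence $\|A'x\|\ge c_1\sqrt m\|x\|$ for all $\ell_1$-sparse $x$.

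Now split $x\in\ker A'$ into blocks $x^0,x^1,\dots$ of $\ell_1$ entries, in order of decreasing magnitude. Then

$$c_1\|x^0\|\le K\sum_{i\ge1}\|x^i\|\le K\|x\|_1/\sqrt{\ell_1}.$$

With $k:=\lfloor c_1^2\ell_1/(4K^2)\rfloor$, any $k$ entries of $x$ thus carry at most half of $\|x\|_1$. Therefore every $k$-sparse $\sigma$ minimizes the $\ell_1$-norm on $\sigma+\ker A'$. A dual optimal solution, padded with $r$ zeros, lies in $F_\sigma$.

(c) Moving $v$ by a distance $\varepsilon$ changes at most $2K^2\varepsilon^2n/x^2$ entries of $A^\top v$ by more than $x$. For a fixed unit vector $v$, at least $c_0n/2$ entries of $A^\top v$ have modulus at least $1/2$, except with probability $e^{-c_0n/8}$. Apply this to a $\gamma_2$-net of the $\ell_2$-sparse unit vectors, for suitable $\gamma_2\gtrsim1$ and $\ell_2\gtrsim m$. It follows that every unit vector that is not $(\ell_2,\gamma_2)$-incompressible yields at least $c_0n/4$ entries of modulus at least $1/4$.

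For an incompressible unit vector $v$ and any $\delta\gtrsim1$, Lemma 1.2(c) and (d) give $\Pr(|a_j^\top v|\le2\delta)\le C\delta/\gamma_2$. Take a $\delta/(4K)$-net of these vectors. Since $m\le n/2$, the probability that some net point yields more than $3n/4$ such small entries is at most

$$(12K/\delta)^{n/2}\,2^n\,(C\delta/\gamma_2)^{3n/4}.$$

This is at most $e^{-n}$ for a small enough $\delta\gtrsim1$. Every incompressible unit vector then yields at least $n/8$ entries of modulus at least $\delta$. We may take $\delta\le c_0/4$, which proves (c). By (3), the exceptional probabilities sum to at most $2^{-L-2}$. □

For $\sigma\in\{0,\pm1\}^n$, define the subspace

$$V_\sigma:=\{y\in\mathbb R^m:\sigma_ja_j^\top y\text{ has the same value for all }j\in\operatorname{supp}\sigma\}.$$

A *random* $\sigma$ is independent of $A$ and has independent entries, equal to $1$ and to $-1$ with probability $k/(4n)$ each.

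**Lemma 2.6** *There are $\eta\gtrsim1$, $\eta\le1$, and an integer $\ell\gtrsim m$, $\ell\le m$, with the following property. Let $A$ satisfy Lemma 2.5(a) and (c), and let $\mathcal W$ be a collection of at most $e^\ell$ subspaces of dimension at most $\ell$. With probability at least $3/4$, a random $\sigma$ is $k$-sparse and satisfies*

$$\|w+w'-x\|\ge\eta\max\{\|w-x\|,\|w'\|\}\tag{5}$$

*for all $w\in W\in\mathcal W$, all $w'\in V_\sigma$ and all $\ell$-sparse $x$.*

*Proof.* The vector $\sigma$ is $k$-sparse except with probability $e^{-k/6}$. Fix a unit vector $v$. By Lemma 2.5(c) and Chernoff's bound, except with probability $2e^{-\delta k/32}$, there are at least $\delta k/8$ indices with $\sigma_ja_j^\top v\ge\delta$ and at least $\delta k/8$ with $\sigma_ja_j^\top v\le-\delta$. For any $w'\in V_\sigma$, all indices in one of these two groups satisfy $|a_j^\top(v-w')|\ge\delta$. By Lemma 2.5(a),

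$$\operatorname{dist}(v,V_\sigma)\ge\frac{\delta\sqrt{\delta k/8}}{K\sqrt m}=:2\eta.$$

Apply this to $\eta$-nets of the unit spheres of all sums of a space in $\mathcal W$ and an $\ell$-dimensional coordinate subspace. These nets have at most $e^\ell\binom m\ell(3/\eta)^{2\ell}$ points, which is at most $e^{\delta k/64}$ for a suitable $\ell\gtrsim m$. So, with probability at least $3/4$, the angle between any nonzero $w-x$ and any nonzero $w'\in V_\sigma$ has sine at least $\eta$. This implies (5). □

Put $\gamma:=\eta^2/2$ and $\alpha:=c_0\gamma^2$. Two subspaces $W,W'$ are *transversal* if

$$\|w+w'-x\|\ge\gamma(\|w\|+\|w'\|)\qquad\text{for all }w\in W,\ w'\in W'\text{ and }\ell\text{-sparse }x.\tag{6}$$

A subspace is *tight* if it lies in $V_\tau$ for some $\tau\in\{0,\pm1\}^n$ with exactly $m-r$ nonzero entries; this includes $\{0\}$. For discrete entry laws, we must exclude that such subspaces contain long vectors close to a lattice.

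**Lemma 2.7** *There is $s\gtrsim m$ such that, outside an event of probability at most $2^{-L-2}$, Lemma 2.5(a) implies that $W+W'$ is $(\alpha,s,2^{10L})$-diffuse for all transversal tight subspaces $W,W'$.*

*Proof.* For the Gaussian law, $\psi(z)=e^{-\|z\|^2/2}$ and there is nothing to prove. So let $n\le\kappa m$. Put $s:=c_0\lambda^2m$ for a small $\lambda\gtrsim1$ chosen below. No constant in this proof depends on $\lambda$.

*A witness of failure.* Suppose that $W+W'$ violates the claim. By (6) and Lemma 1.2(c), it is $(\alpha,s,c_0\sqrt\ell)$-diffuse. Hence there is $T=2^ic_0\sqrt\ell\le2^{10L}$, with $i\ge0$ an integer, such that it is $(\alpha,s,T)$-diffuse but not $(\alpha,s,2T)$-diffuse. Lemma 1.2(b) provides $z\in W+W'$ and $z_0\in2\pi\mathbb Z^m$ with

$$T\le\|z\|\le2T/c_0\qquad\text{and}\qquad\|z-z_0\|\le\lambda\sqrt m.$$

Let $\rho:=\lambda\sqrt m/T$. For small $\lambda$ we have $\rho\le1$, and (3) gives $\rho\ge2/T$ and $e^{-s}\le\rho^2$.

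Write $z=\sum_{i\le d}\omega_iv_i$, where $d\in\{1,2\}$, the $v_i$ are unit vectors from different members of the pair $W,W'$, and the coefficients are positive and nonincreasing. Then $\omega_1\ge T/2$, $\|z_0\|\le CT$, and

$$\big\|v_1-z_0/\omega_1+(\omega_2/\omega_1)v_2\big\|\le2\rho,\tag{7}$$

where the term with $v_2$ is absent if $d=1$.

*Counting witnesses.* For fixed $T$ and $d$, let $\mathcal T$ be the set of all $d$-tuples of unit vectors that satisfy $\|\sum_i\xi_iv_i\|\ge\gamma\|\xi\|$ for all $\xi$, span an $(\alpha,s,T)$-diffuse subspace, and obey a relation (7) with such $z_0$ and $\omega_i$. This set is deterministic and contains our tuple.

By a volume comparison and $T\gtrsim\sqrt m$, there are at most $(\kappa^CT/\sqrt m)^m=(\kappa^C\lambda/\rho)^m$ choices of $z_0$. Specify $z_0$ exactly, and specify $T/\omega_1$, $\omega_2/\omega_1$ and $v_2$ to precision $\rho$. By (7), this determines $v_1$ to precision $C\rho$. Thus $\mathcal T$ contains a $C\rho$-net of itself of size at most

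$$(\kappa^C\lambda)^m\rho^{-dm-2}.\tag{8}$$

*Probability of a witness.* By tightness, there are sign vectors $\tau^i$ with $m-r$ nonzero entries and numbers $|\mu_i|\le2K$ such that $a_j^\top v_i=\mu_i\tau^i_j$ on $\operatorname{supp}\tau^i$. Replace the tuple by a nearby net point, and round each $\mu_i$ to a multiple of $\rho$. By Lemma 2.5(a), the new data satisfy

$$R:=\sum_{i\le d}\ \sum_{j\in\operatorname{supp}\tau^i}(a_j^\top v_i-\mu_i\tau_j^i)^2\le(CK\rho)^2m.$$

For fixed data, this event has probability at most $e^m\,\mathbb E\exp(-R/(CK\rho)^2)$, and the expectation factors over the columns. A column that occurs in $d_j\in\{1,2\}$ terms contributes a factor $\lesssim\rho^{d_j}$. To see this, tile $\mathbb R^{d_j}$ with cubes of side $\rho$ and apply Lemma 1.2(d) to each. The probability is therefore at most $\kappa^{Cm}\rho^{d(m-r)}$.

There are at most $(2e\kappa)^{2m}$ choices of the $\tau^i$, at most $(CK/\rho)^2$ choices of the $\mu_i$, and at most $CL$ choices of $(T,d)$. Together with (8) and $\rho\ge2^{-10L}$, the total probability is at most

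$$CL\,(\kappa^C\lambda)^m\,2^{10L(2r+4)}\le(2\kappa^C\lambda)^m.$$

Choosing $\lambda\le\kappa^{-C}/4$ finishes the proof. □

Let $E\in\mathbb R^{m\times r}$ have orthonormal columns and let $y\in\mathbb R^m$. We call $H=(E,y)^\top\in\mathbb R^{(r+1)\times m}$ a *chart* of $A_J$ if some $r$-dimensional face of $Q(A_J)$ contains $y+Ez$ for all $\|z\|\le2^{-4L}$.

**Lemma 2.8** *There is $1\le\Lambda\lesssim1$ such that, with probability at least $1-2^{-L}$, the matrix $A$ has a family of $\lfloor e^\ell\rfloor$ charts with the following properties.*

(a) *All singular values of each chart lie in $[1/\Lambda,\Lambda]$.*

(b) *Distinct charts $H,H'$ satisfy $\psi(\Lambda(H-H')^\top\xi)\le\exp(-\min\{8\|\xi\|^2,s\})$ for $\|\xi\|\le2^{9L}$.*

(c) *For each chart $H$, there is a set $S_H$ of $m-r$ indices such that $H$ is a chart of $A_J$ for all $J\supseteq S_H$.*

*Proof.* Let $\mathcal E$ be the event that the conclusions of Lemmas 2.5 and 2.7 hold. Call $\sigma$ *admissible* if it is $k$-sparse and satisfies (5) for $W=\{0\}$.

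*Slacks.* Draw an independent standard Gaussian objective vector in $\mathbb R^m$. Let $y_\sigma$ be its maximizer over $F_\sigma$. For $j\notin\operatorname{supp}\sigma$, let $y_\sigma^j$ be its maximizer after the constraint $|a_j^\top y|\le1$ is dropped. On $\mathcal E$ and for admissible $\sigma$, these feasible sets are nonempty and bounded by Lemma 2.5(b) and (c). Almost surely, the maximizers are thus unique vertices. Call an admissible $\sigma$ *good* if

$$\big|\,|a_j^\top y_\sigma^j|-1\big|\ge2^{-3L}\qquad\text{for all }j\notin\operatorname{supp}\sigma.$$

As a vertex in $Y$, the point $y^j_\sigma$ has at least $m-r$ active constraints. So it has norm at least $1/(2K)$ and spans a tight line. This line lies in $V_\sigma$, hence is transversal to $\{0\}$, and hence is $(\alpha,s,2^{10L})$-diffuse.

For fixed $\sigma$, neither $y_\sigma^j$ nor the event that it is well defined, has norm at least $1/(2K)$ and spans such a diffuse line depends on $a_j$. Conditioning on everything except $a_j$ and applying Lemma 1.2(d), we obtain

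$$\Pr(\mathcal E\text{ holds and }\sigma\text{ is admissible but not good})\lesssim n2^{-3L}\le2^{-2L}$$

for a random $\sigma$. This probability is thus at most $2^{-L-2}$. By Markov's inequality, with probability at least $1-2^{-L}$ over $A$ and the objective, $\mathcal E$ holds and a random $\sigma$ is admissible but not good with probability at most $1/2$. Fix such an outcome.

*A good $\sigma$ gives a chart.* By LP duality, Carathéodory's theorem and Lemma 2.5(b), there is a set $S\supseteq\operatorname{supp}\sigma$ of constraints active at $y_\sigma$ such that $A'_S$ has independent columns and $y_\sigma$ is already optimal in $Y$ under these constraints. For $j\notin S$, it follows that $y^j_\sigma=y_\sigma$, and so $|a_j^\top y_\sigma|\le1-2^{-3L}$. Since $y_\sigma$ is a vertex, $|S|=m-r$.

Let the columns of $E$ be an orthonormal basis of $\ker A_S^\top$. As $\|a_j\|\le K\sqrt m\le2^L$, the matrix $H:=(E,y_\sigma)^\top$ is a chart that satisfies (c) with $S_H=S$. Its row space $W_\sigma$ is tight, has dimension $r+1\le\ell$, and lies in $V_\sigma$. Lemma 2.5 gives

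$$\|y_\sigma\|\le1/\delta\qquad\text{and}\qquad\operatorname{dist}(y_\sigma,\ker A_S^\top)\ge1/(2K).$$

Therefore $\|\xi\|\lesssim\|H^\top\xi\|\lesssim\|\xi\|$ for all $\xi$, which is (a).

*Choosing the family.* Suppose that fewer than $\lfloor e^\ell\rfloor$ charts have been chosen. Let $\mathcal W$ consist of their row spaces and $\{0\}$. By Lemma 2.6 and $3/4>1/2$, some good $\sigma$ satisfies (5) for $\mathcal W$; add its chart. A vector $w$ in an earlier row space satisfies $\|w-x\|\ge\eta\|w\|$ for $\ell$-sparse $x$, by admissibility. So (5) implies (6), and the chosen row spaces are pairwise transversal.

In particular, $\|\xi\|\lesssim\|(H-H')^\top\xi\|\lesssim\|\xi\|$ for distinct charts. Lemma 2.7 now gives (b) for a large enough $\Lambda\lesssim1$. □

### 2.2 Cutting Out a Prescribed Polytope

*Proof of Theorem 2.4.* We begin by setting aside $t$ columns. Each chart from Lemma 2.8 satisfies

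$$\sum_j\|H\bar a_j\|^2\le\|H\|_F^2\,\|\bar A\|^2\le4r\Lambda^2\kappa^2n.$$

Since $|S_H|\le n/2$, at least $n/3$ indices $j\notin S_H$ have $\|H\bar a_j\|^2\le24r\Lambda^2\kappa^2$. A uniformly random $t$-subset of $[n]$ consists of such indices with probability at least $4^{-t}$. Hence one $t$-subset works for at least $4^{-t}\lfloor e^\ell\rfloor\ge e^{\ell/2}$ charts.

For a $t$-subset $I$ with complement $J$, let $\Omega_I$ be the event that $A_J$ has a family of at least $e^{\ell/2}$ charts that satisfy Lemma 2.8(a), (b) and $\|H\bar A_I\|_F^2\le24rt\Lambda^2\kappa^2$. We have shown that some $\Omega_I$ occurs with probability at least $1-2^{-L}$. Moreover, $\Omega_I$ depends only on $A_J$.

Fix $I$, condition on a value of $A_J$ for which $\Omega_I$ occurs, and fix such a finite family. We apply Lemma 1.3 to

$$X_H:=\Lambda HA_I\in\mathbb R^{(r+1)\times t},$$

with the Frobenius norm, $D=(r+1)t$, $\varepsilon:=2^{-7L}$, and $s':=\min\{s/2,\ell/4\}$ in place of $s$. The columns of $A_I$ are independent and $5s'/\varepsilon\le2^{9L}$, so Lemma 2.8(b) gives the required bound on characteristic functions.

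The average of $\|HG_I\|_F^2$ over the family is a positive semidefinite quadratic form in the entries of $G_I$, with trace $\lesssim rt$ and norm $\lesssim1$. By (1), it is $\lesssim t(r+\log_2n)$, except with probability $2n^{-3t}$. Outside this event, every matrix $U\in\mathbb R^{(r+1)\times t}$ with columns of norm at most $2$ satisfies

$$\operatorname*{average}_H\ \|X_H-\Lambda U\|_F^2\le\Gamma,$$

for a deterministic $\Gamma$ with $\max\{D,3t\ln n\}\le\Gamma\lesssim t(r+\log_2n)$. As $\ln(33s'/\varepsilon^2)\le CL$ and $s'\gtrsim m$, condition (3) gives the remaining hypothesis of Lemma 1.3.

So, except with conditional probability $6n^{-3t}\le n^{-2t}$, every such $U$ is within $\varepsilon$ of some $HA_I$. There are at most $n^t$ sets $I$. With probability at least $1-2^{-L}-n^{-t}$, this approximation property therefore holds for some $I=\{j_1,\dots,j_t\}$.

Now let $P$ be given. Since $\mathbb B\subseteq P$, we have $\|u_i\|\le1$. Put $\rho:=2^{-5L}$ and let $U$ have columns $\binom{u_i}{1-\rho}$. We obtain a chart $H=(E,y)^\top$ of $A_J$ with

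$$\|E^\top a_{j_i}-u_i\|\le\varepsilon,\qquad|a_{j_i}^\top y-(1-\rho)|\le\varepsilon\qquad(i\in[t]).\tag{9}$$

The inequality $a_{j_i}^\top(y+\rho Ez)\le1$ is equivalent to $u_i'^\top z\le1$, where

$$u_i':=\frac{\rho\,E^\top a_{j_i}}{1-a_{j_i}^\top y},\qquad\|u_i'-u_i\|\le\frac{\varepsilon+2^{-2L}}{1-2^{-2L}}\le\frac{2^{-L}}{2r}.$$

By (4), every $z\in P'$ has $\|\rho z\|\le2r\rho\le2^{-4L}$. Thus $y+\rho Ez$ lies in the face $F_0$ of $Q(A_J)$ that belongs to the chart. By (9), it also satisfies $a_{j_i}^\top(y+\rho Ez)\ge-1$. Since $F_0$ has affine hull $y+E\,\mathbb R^r$, we conclude that

$$F_0\cap Q(A)=y+\rho EP'.$$

The left-hand side is a face of $Q(A)$, because $Q(A)\subseteq Q(A_J)$. Finally, the singular values of $\Phi:=(\rho E,y)$ are at least $\rho/\Lambda\ge2^{-6L}$. □

For constant $\kappa$ and $r\ge\log_2n$, condition (3) allows $rtL$ to be a constant fraction of $m$. This is the largest possible order.

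**Proposition 2.9** *There is an absolute constant $C$ with the following property. Let $r\ge2$, $t\ge4r$ and $L\ge C\log_2t$. If some $m\times n$ matrix with $n\ge m$ satisfies the conclusion of Theorem 2.4, then $rtL\le32\,m\log_2(2en/m)$.*

*Proof.* Choose $t$ unit vectors in $\mathbb R^r$ at mutual distance at least $1/t$, the first $2r$ being $\pm e_1,\dots,\pm e_r$. Let each of the others vary over a $2^{-L/2}$-separated set of unit vectors within distance $1/(4t)$ of its initial position. These sets can be chosen with at least $2^{(r-1)L/4}$ points each. This gives at least $2^{rtL/16}$ systems $(u_i)$, all defining rounded polytopes. In each corresponding $P'$, all $t$ inequalities define distinct facets, since $u_i'/\|u_i'\|^2$ satisfies the $i$-th one with equality and the others strictly.

Suppose that two systems lead to the same face with the same numbering of its facets. Then an affine map carries one perturbed polytope onto the other and matches their facet hyperplanes. In both polytopes, the first $2r$ hyperplanes bound a combinatorial cube whose vertices are within $O(r2^{-L})$ of those of $[-1,1]^r$. The map is therefore within $O(r2^{-L})$ of the identity on $\mathbb B$. So corresponding vectors of the two systems differ by $O(r2^{-L})<2^{-L/2}$, and the systems coincide.

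An $r$-dimensional face is determined by $m-r$ signed columns, so there are at most $(2en/m)^m$ such faces. Hence $2^{rtL/16}\le t!\,(2en/m)^m$. The claim follows from $t!\le2^{rtL/32}$. □

### 2.3 Encoding the Linear Program

*Proof of Theorem 2.2.* We first build one polytope that serves all instances of the format. Put $\omega_l:=2^l$ for $0\le l<\beta$ and $\omega_\beta:=-2^\beta$. The bits $\zeta^*\in\{0,1\}^N$ of an instance satisfy $B_{ij}=\sum_l\omega_l\zeta^*_{ijl}$ and $h_i=\sum_l\omega_l\zeta^*_{i0l}$. Let $\mathcal U$ be the set of all $(x,\zeta,w)$ with $x\in[0,1]^q$, $\zeta\in[0,1]^N$ and

$$\max\{0,\zeta_{ijl}+x_j-1\}\le w_{ijl}\le\min\{\zeta_{ijl},x_j\},\qquad\sum_{j\in[q]}\sum_l\omega_lw_{ijl}\le\sum_l\omega_l\zeta_{i0l}$$

for all $i\in[p]$, $j\in[q]$ and $0\le l\le\beta$. The first group consists of McCormick's inequalities [18], which force $w_{ijl}=\zeta_{ijl}x_j$ for binary $\zeta$. Thus the slice $\zeta=\zeta^*$ of $\mathcal U$ projects onto the feasible set of (LP).

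The polytope $\mathcal U$ contains all points $(x,0,0)$ with $x\in[0,1]^q$. It has dimension $r$ with $1\le r\le3N$ and at most $t:=9N$ facets. By Cramer's rule and Hadamard's inequality, the coordinates of each vertex have a common denominator of at most $2^{4N}$. Consider

$$f(x,\zeta,w):=c^\top x-2^{6N}\sum_{i,j,l}\big(\zeta_{ijl}+\zeta^*_{ijl}-2\zeta_{ijl}\zeta^*_{ijl}\big),$$

where the sum runs over all $N$ bits and equals $\|\zeta-\zeta^*\|_1$ on $\mathcal U$. The function $f$ is affine, its coefficients are affine in the bits of $(B,h,c)$, and $|f|\le2^{7N}$ on $\mathcal U$. At a vertex with $\zeta\ne\zeta^*$, we have $f\le2^{N-2}-2^{2N}\le-2^N-1$. Hence $\max_{\mathcal U}f=\mathrm{opt}_{LP}$ if (LP) is feasible, and $\max_{\mathcal U}f\le-2^N-1$ otherwise.

Identify $\mathcal U$ with a rounded polytope $P\subset\mathbb R^r$, repeating inequalities to obtain exactly $t$. Write $f(z)=\varphi^\top\binom z1$ in the new coordinates. Since $\mathbb B\subseteq P$, we have $\|\varphi\|\le2^{8N}$. For large $C_1$, Theorem 2.4 applies with $L':=L+8N$ in place of $L$, and fails with probability at most $2^{-N}$. Let $P'$, $\Phi$ and the face $F$ be as provided there. By (4),

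$$\big|\max_{P'}f-\max_Pf\big|\le2^{-L'}\cdot2^{7N+1}\le2^{-L}.\tag{10}$$

The vector $b_f:=\Phi(\Phi^\top\Phi)^{-1}\varphi$ is affine in the input bits. It satisfies $b_f^\top\Phi\binom z1=f(z)$ and $\|b_f\|\le2^{7L'}$.

It remains to force the optimum onto $F$, which we do by a Big-M argument as in [1]. The set $Q(A)$ is bounded, because it is symmetric and has a nonempty bounded face. Let $R$ be the largest norm of its points, and let $\Delta$ be the smallest positive slack of an inequality $\pm a_j^\top y\le1$ at any of its vertices. Let $b_0$ be the average of the vectors $\pm a_j$ whose inequalities are active on all of $F$. Then $b_0^\top y=1$ on $F$, and $b_0^\top y\le1-\Delta/n$ at all vertices outside $F$. Set

$$\mathcal M:=2^{7L'+1}nR/\Delta,\qquad b:=\mathcal M\,b_0+b_f.\tag{11}$$

At a vertex outside $F$ we have $b^\top y\le\mathcal M-2^{7L'}R$, while $b^\top y\ge\mathcal M-2^{7L'}R$ on $F$. By Lemma 1.1, $\|b\|_A=\mathcal M+\max_{P'}f$. Both claims now follow from (10). □

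**Remark 2.10** The number $\mathrm{opt}_{LP}$ is rational with denominator at most $2^{4N}$. For $L=9N$, it is therefore determined exactly by $\|b\|_A$. With constant $\kappa$, this covers $N$ up to a constant times $m^{1/3}$.

*Proof of Corollary 2.3.* Let $A$ be the $m\times2m$ matrix before any rounding. Apply Theorem 2.2 with $\kappa=2$, $p=q=\beta=\lfloor m^{1/10}\rfloor$ and $L=N$. By the Borel–Cantelli lemma, its conclusion and that of Lemma 2.5 almost surely hold for all large $m$. In particular, $R\le1/\delta=O(1)$.

We next bound $\Delta$ from below. For sign matrices, Cramer's rule gives $\Delta\ge1/m!$. For Gaussian matrices, each choice of $m$ signed columns determines a point $y$ at which their inequalities are active, and $\|y\|\ge1/K$ by Lemma 2.5(a). Any other column $a_j$ is independent of $y$, so

$$\Pr\big(\|y\|\ge1/K\text{ and }\big|\,|a_j^\top y|-1\big|\le n^{-4m}\big)\le2Kn^{-4m}.$$

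There are at most $n(2n)^m$ choices in total. Hence almost surely $\Delta\ge n^{-4m}$ for all large $m$.

In both cases, $\mathcal M$ and the coefficients of the affine map (11) have magnitude $2^{O(m\log m)}$. Rounding them to $m$ binary places changes $\|b\|_A-\mathcal M$ by $o(1)$. Rounding $A$ to $m^2$ places changes each $\|A^\top y\|_\infty$, and hence $\|b\|_A$, by a factor $1+O(\sqrt m\,2^{-m^2})$. This is again an additive error of $o(1)$.

With $c=0$, the instance (LP) is thus feasible if and only if $\|b\|_{A^{(m)}}\ge\mathcal M-1$ for the rounded data. This feasibility problem is P-hard by the standard reduction from the circuit value problem [19, Problem A.4.1], and any instance can be padded with zeros to one of the above formats. Computing $b$ only requires adding hard-wired vectors of polynomial length, selected by the input bits. This can be done by circuits of polynomial size and logarithmic depth. □

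## 3 Concluding Remarks

The equivalence in [1] does not depend on the freedom to design the matrix: in the nonuniform sense above, a typical matrix already contains everything that is needed. Theorem 2.4 also has a purely combinatorial consequence. Simple polytopes keep their type under small perturbations of their facets. So, for constant $\kappa$, every fixed simple polytope is combinatorially a face of $Q(A)$ with probability tending to one. By polarity, every fixed simplicial polytope is a face figure of $\operatorname{conv}\{\pm a_j\}$.

Our right-hand sides depend on $A$ and are not required to come from sparse vectors. The results therefore do not conflict with fast recovery of sparse signals, or with smoothed bounds for a fixed $b$. They also concern high accuracy, since the offset $\mathcal M$ is large. Proposition 2.9 shows that the face theorem is tight, but we do not know whether the exponent $1/3$ in Remark 2.10 is.

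Some bound on $\kappa$ is necessary. For sign entries, $n=2m$ and $\bar A=3m\,(I,0)$, which corresponds to $\kappa=3\sqrt m$, the last $m$ constraints are redundant and $Q(A)$ is a parallelepiped. We leave open whether the affine map can be computed from $A$ in polynomial time, and whether every sufficiently redundant matrix with a strong restricted isometry property is universal without any perturbation.

## References

[1] A. M. Tillmann, Equivalence of Linear Programming and Basis Pursuit, Proceedings in Applied Mathematics and Mechanics **15** (2015).

[2] R. H. Bartels, A. R. Conn, and J. W. Sinclair, SIAM Journal on Numerical Analysis **15**(2), 224–241 (1978).

[3] L. J. Billera and A. Sarangarajan, Combinatorica **16**(2), 175–188 (1996).

[4] J. A. De Loera and S. Onn, SIAM Journal on Optimization **17**(3), 806–821 (2006).

[5] Y. T. Kalai, R. Raz, and O. Regev, On the Space Complexity of Linear Programming with Preprocessing, in: Proceedings of ITCS (2016).

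[6] Y. Li, J. Tang, and C. Fang, Strongly Polynomial Linear Programming in $O(nm^2+m^{50})$ Operations, arXiv:2612.15390 (2026).

[7] E. J. Candès and T. Tao, IEEE Transactions on Information Theory **51**(12), 4203–4215 (2005).

[8] D. L. Donoho and J. Tanner, Journal of the American Mathematical Society **22**(1), 1–53 (2009).

[9] D. A. Spielman and S.-H. Teng, Journal of the ACM **51**(3), 385–463 (2004).

[10] U. H. Kortenkamp, Discrete & Computational Geometry **18**, 455–462 (1997).

[11] K. A. Adiprasito and A. Padrol, The Universality Theorem for Neighborly Polytopes, arXiv:1402.7207 (2014).

[12] H. Huang and K. Tikhomirov, Cotype of Random Polytopes, arXiv:2603.04749 (2026).

[13] M. Rudelson and R. Vershynin, Advances in Mathematics **218**(2), 600–633 (2008); Communications on Pure and Applied Mathematics **62**(12), 1707–1739 (2009).

[14] R. Beier and B. Vöcking, SIAM Journal on Computing **35**(4), 855–881 (2006).

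[15] S. M. Berman, Transactions of the American Mathematical Society **143**, 269–281 (1969).

[16] R. Vershynin, High-Dimensional Probability (Cambridge University Press, Cambridge, UK, 2018).

[17] C. G. Esseen, Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete **5**, 210–216 (1966).

[18] G. P. McCormick, Mathematical Programming **10**, 147–175 (1976).

[19] R. Greenlaw, H. J. Hoover, and W. L. Ruzzo, Limits to Parallel Computation: P-Completeness Theory (Oxford University Press, New York, NY, USA, 1995).
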